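# HOW FAR IS A WASSERSTEIN BALL ON A FINITE SET FROM LAW INVARIANCE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Wasserstein balls of probability measures supported on $N$ points of a $d$-dimensional normed space, centered at the uniform measure. Suppose that the ball is of order one and that its radius is $r\ge1$ times smaller than the least radius at which it contains all such measures. We show that some two identically distributed losses then have robustness premiums (worst case expectation minus mean) differing by a factor of at least $\frac1{80}\min\{N^{1/d},r^{(d+1)/(2d+1)}\}$. Up to an absolute constant this is best possible, for all $N,d,r$ and every norm. The gap disappears on average when the losses are assigned to the points at random. For an independent sample from a bounded density, and radii above an explicit threshold, the expected premium of the ball of order $p$ is equivalent to the premium of a $\phi$-divergence ball with $\phi(x)=|x-1|^{1+p/d}$, with constants depending only on $p$ and the density. A similar comparison, with the optimal constant $1-1/e$ for nonnegative losses, holds when all points have the same list of distances to the others.

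**Key words.** Distributionally robust optimization, law invariance, Wasserstein distance, $\phi$-divergence, lower bounds, random permutations

**AMS subject classifications.** 90C15, 90C47, 49Q22, 60C05

## 1. Introduction.

Consider the distributionally robust problem

$$\operatorname*{Min}_{x\in\mathcal X}\ \sup_{Q\in\mathfrak M}\mathbb E_Q[G(x,\omega)],\tag{1.1}$$

where $\mathfrak M$ is a set of probability measures on $\Omega=\{\omega_1,\dots,\omega_N\}\subset\mathbb R^d$, $N\ge2$, and the reference measure $P$ is uniform on $\Omega$. Shapiro [13] studies when the worst case expectation in (1.1) is *law invariant*, that is, determined by the distribution of the loss under $P$. For uniform $P$ this means invariance under permutations of the points. He shows that $\phi$-divergence balls have this property and uses it to analyze sample approximations and chance constraints. For Wasserstein balls he observes that reordering the points may change the functional, so that law invariance is not guaranteed [13, Example 3.4].

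This leaves open whether a Wasserstein ball can be nearly law invariant, at least for well placed points and a well chosen radius. We determine how near it can be. Let $\mathfrak M_\varepsilon$ be the ball of order one and radius $\varepsilon>0$ around $P$, and let

$$\rho_\varepsilon(Z):=\max_{Q\in\mathfrak M_\varepsilon}\mathbb E_Q[Z],\qquad \Delta_\varepsilon(Z):=\rho_\varepsilon(Z)-\mathbb E_P[Z].\tag{1.2}$$

We call $\Delta_\varepsilon(Z)$ the *premium* of the loss $Z$. Let $\bar\varepsilon$ be the least radius at which the ball contains every probability measure on $\Omega$, and suppose that $r:=\bar\varepsilon/\varepsilon\ge1$. Theorem 4 shows that for every $\Omega$, reordering changes the premium of some loss by a factor of at least $\Theta/80$, where

$$\Theta:=\min\left\{N^{1/d},\ r^{(d+1)/(2d+1)}\right\}.\tag{1.3}$$

Conversely, for suitable $\Omega$ a $\phi$-divergence ball lies between $\mathfrak M_\varepsilon$ and $\mathfrak M_{80\Theta\varepsilon}$. The second term of (1.3) is attained by evenly spread points together with one outlier.

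We then show that no such bound holds on average over the orders. For a random sample of points, under the conditions of Theorem 8, the expected premium of the Wasserstein ball of order $p$ is equivalent to the premium of the divergence ball with $\phi(x)=|x-1|^{1+p/d}$, uniformly in $N$ and in the loss vector. For $p=d$ this is the $\chi^2$-divergence. Theorem 9 gives a comparison with an optimal constant for homogeneous sets. Thus, in these settings, averaging the Wasserstein construction of [13] yields its divergence construction up to constant factors.

The closest earlier results known to us are the following. Comparison with total variation [4] bounds the effect of reordering by the ratio of the largest to the smallest distance in $\Omega$. This bound is exact for very small radii (Remark 2.1), but gives no lower bound at larger radii, where the constraint $Q\ge0$ is active. Sriperumbudur et al. [14] show that total variation is essentially the only integral probability metric that is a $\phi$-divergence. Their result is qualitative, and concerns the whole distance rather than one ball. For regular losses on a continuous sample space, the premium is described by Lipschitz constants or gradients [3], [12]; see [10] for a survey. We have not found the bound (1.3) or the comparisons of section 4 in the literature.

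Several ideas in the proofs come from elsewhere. The covering arguments and the exponent $1+p/d$ are familiar from quantization [6]. That random averages of maxima behave like Orlicz norms was shown by Kwapień and Schütt [11] and Gordon et al. [5]. Our random transport plans follow the pattern of contention resolution [2], and the constant $1-1/e$ arises as in the correlation gap [1].

Section 2 defines the distance to law invariance and settles the case of exact invariance. Section 3 proves the lower bound and constructs the matching examples. Section 4 treats random orders.

We use the following notation. The norm $\|\cdot\|$ on $\mathbb R^d$ is arbitrary, balls are closed, and $D_{ij}:=\|\omega_i-\omega_j\|>0$ for $i\ne j$. Losses and measures on $\Omega$ are vectors in $\mathbb R^N$, and $\delta_i$ is the unit mass at $\omega_i$. For a permutation $\pi$, the vector $v^\pi$ is defined by $v^\pi_{\pi(i)}=v_i$. We write $x^\pm:=\max\{\pm x,0\}$. For a signed measure $\xi$ of total mass zero, $\|\xi\|_W$ is the supremum of $\int h\,d\xi$ over 1-Lipschitz functions $h$. Thus $\mathfrak M_\varepsilon$ consists of the probability measures $Q$ with $\|Q-P\|_W\le\varepsilon$. By Kantorovich–Rubinstein duality [8], $\|Q-P\|_W$ is the least cost of transporting $P$ to $Q$.

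Given $c>0$ and a convex lower semicontinuous $\phi:\mathbb R_+\to[0,\infty]$ with $\phi(1)=0$, the *$\phi$-divergence ball* of radius $c$ consists of the probability measures whose densities $\zeta_i=NQ_i$ satisfy $N^{-1}\sum_i\phi(\zeta_i)\le c$. Its worst case expectation and premium are denoted $\rho^\phi_c$ and $\Delta^\phi_c$. The symbols $\mathbf E$ and $\Pr$ refer to a random choice of the points or of their order.

## 2. Distance to law invariance.

In this section $\Omega$ may be any finite metric space with distances $D_{ij}$. A set of measures is law invariant if it is closed under all maps $Q\mapsto Q^\pi$. By convexity of the norm,

$$\bar\varepsilon=\max_i\varepsilon_i,\qquad\text{where }\ \varepsilon_i:=\|\delta_i-P\|_W=\frac1N\sum_jD_{ij}.\tag{2.1}$$

**Definition 1.** *We denote by $\kappa(\Omega,\varepsilon)$ the least $K\ge1$ such that $\mathfrak M_\varepsilon\subset\mathfrak M\subset\mathfrak M_{K\varepsilon}$ for some law invariant set $\mathfrak M$.*

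Equivalently, $\kappa(\Omega,\varepsilon)$ is the least $K\ge1$ such that

$$\|Q^\pi-P\|_W\le K\varepsilon\quad\text{for all }Q\in\mathfrak M_\varepsilon\text{ and all }\pi.\tag{2.2}$$

**Lemma 2.** *The number $\kappa(\Omega,\varepsilon)$ is the maximum of $\Delta_\varepsilon(Z^\pi)/\Delta_\varepsilon(Z)$ over nonconstant $Z$ and permutations $\pi$.*

*Proof.* The premium is the support function of the compact convex set $\mathfrak M_\varepsilon-P$. It is positive at nonconstant $Z$, and the maximum is attained because we may restrict $Z$ to unit vectors of mean zero. The inequalities $\Delta_\varepsilon(Z^\pi)\le K\Delta_\varepsilon(Z)$ hold for all $Z,\pi$ iff $Q^\pi-P\in K(\mathfrak M_\varepsilon-P)$ for all $Q\in\mathfrak M_\varepsilon$ and all $\pi$. For $K\ge1$ the measure $P+(Q^\pi-P)/K$ is a probability measure, so this inclusion is equivalent to (2.2). ∎

Consequently, if any law invariant functional $\mathcal R$, convex or not, satisfies $a\Delta_\varepsilon\le\mathcal R-\mathbb E_P\le b\Delta_\varepsilon$ with $a>0$, then $b/a\ge\kappa(\Omega,\varepsilon)$.

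**Proposition 3.** *Let $0<\varepsilon<\bar\varepsilon$. Then $\mathfrak M_\varepsilon$ is law invariant iff all distances $D_{ij}$, $i\ne j$, are equal.*

*Proof.* If the distances are equal, then $\|\cdot\|_W$ is a multiple of the total variation norm, which is permutation invariant.

Conversely, let $\mathfrak M_\varepsilon$ be law invariant and let $\|Q-P\|_W>\varepsilon$. The set of $\theta\in[0,1]$ with $P+\theta(Q-P)\in\mathfrak M_\varepsilon$ is the proper subinterval $[0,\varepsilon/\|Q-P\|_W]$. It does not change when $Q$ is permuted. Hence $\|Q^\pi-P\|_W=\|Q-P\|_W$.

For $i\ne j$ and $0\le t\le1/N$, the positive part of $(1-t)\delta_i+t\delta_j-P$ is supported on $\omega_i$. Therefore

$$\|(1-t)\delta_i+t\delta_j-P\|_W=\varepsilon_i-tD_{ij}.$$

Choose $i$ with $\varepsilon_i=\bar\varepsilon$. For all small $t\ge0$ this value exceeds $\varepsilon$, and so it equals $\varepsilon_k-tD_{kl}$ for every $k\ne l$. It follows that $D_{kl}=D_{ij}$. ∎

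In Euclidean space, equal distances force $N\le d+1$.

REMARK 2.1. Let $D_{\min}$ and $D_{\max}$ be the smallest and largest distances between distinct points, and let $\mathrm{TV}(Q,P):=\sum_i(Q_i-P_i)^+$. We have (cf. [4])

$$D_{\min}\mathrm{TV}(Q,P)\le\|Q-P\|_W\le D_{\max}\mathrm{TV}(Q,P),\tag{2.3}$$

and hence $\kappa\le D_{\max}/D_{\min}$. Equality holds for $\varepsilon\le D_{\min}/N$, since the whole budget can then be spent on a closest pair.

REMARK 2.2. For a nonatomic reference measure on $\mathbb R^d$ the question degenerates. Partition the space into countably many cells of diameter at most $\varepsilon$. Given a density $\zeta$, choose a function whose conditional distribution on each cell of positive measure is the distribution of $\zeta$. This density has the law of $\zeta$ and preserves the mass of each cell, so it lies in the ball. Thus a law invariant set containing the ball contains all densities.

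## 3. The worst order of the points.

We return to $\Omega\subset\mathbb R^d$ and state the main result.

**Theorem 4.** *Fix $N\ge2$, $d\ge1$, $r\ge1$ and a norm on $\mathbb R^d$, and let $\Theta$ be given by* (1.3).

(i) *Every $N$-point set $\Omega\subset\mathbb R^d$ satisfies $\kappa(\Omega,\varepsilon)\ge\Theta/80$ at the radius $\varepsilon=\bar\varepsilon/r$.*

(ii) *There are an $N$-point set $\Omega\subset\mathbb R^d$ and a $\phi$-divergence ball $\mathfrak M$ such that $\mathfrak M_\varepsilon\subset\mathfrak M\subset\mathfrak M_{80\Theta\varepsilon}$ at the radius $\varepsilon=\bar\varepsilon/r$.*

Part (i) follows from Lemmas 6 and 7, and part (ii) from Examples 3.1 and 3.2. We first record some standard volume estimates.

**Lemma 5.** (i) *A ball of radius $s$ contains at most $(1+2s/a)^d$ points at mutual distances at least $a$.*

(ii) *Let $S$ be a subset of a ball of radius $s$ that contains its center, and let $0<a\le3s$. Then $S$ is covered by at most $(3s/a)^d$ balls of radius $a$ centered in $S$.*

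(iii) *The unit ball contains $N$ points at mutual distances at least $N^{-1/d}$.*

*Proof.* For (i), the open balls of radius $a/2$ around the points are disjoint and lie in a ball of radius $s+a/2$. For (ii), use the center alone if $a>s$. Otherwise use a maximal subset of $S$ with mutual distances at least $a$, and apply (i). For (iii), choose the points one at a time: fewer than $N$ balls of radius $N^{-1/d}$ have too little volume to cover the unit ball. ∎

**3.1. Lower bound.** Put $K:=\kappa(\Omega,\varepsilon)$, $n:=\lceil N/2\rceil$ and $\alpha:=d/(d+1)$. Note that $1/(1+\alpha)=(d+1)/(2d+1)$. Let $s$ be the least radius of a ball that is centered in $\Omega$ and contains at least $n$ points of $\Omega$. Let $S$ consist of $n$ points in such a ball, including its center.

**Lemma 6.** *If $K<N^{1/d}/72$, then $s\le5K\varepsilon$.*

*Proof.* Since $K\ge1$, we have $N^{1/d}>72$, and in particular $s>0$. By Lemma 5(ii), the set $S$ is covered by $6^d$ balls of radius $s/2$ centered in $S$. So there is $\omega'\in S$ with at least $n/6^d\ge N/12^d$ points within distance $s/2$. Call these points *near*. By minimality of $s$, at least $N-n+1\ge n$ points of $\Omega$ are at distance at least $s$ from $\omega'$. Call them *far*.

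Apply Lemma 5(ii) again, with $a:=36sN^{-1/d}$. It gives $T\subset S$ with $|T|\le N/12^d$ such that each point of $S$ is within distance $a$ of $T$. Move the mass of each point of $S\setminus T$ to a nearest point of $T$, and let $\xi$ be the resulting change in $P$. The mass moved is

$$m:=|S\setminus T|/N\ge\tfrac12-\tfrac1{12}\ge\tfrac25,$$

and $\|\xi\|_W\le am$. Hence $P+\theta\xi\in\mathfrak M_\varepsilon$ for $\theta:=\min\{1,\varepsilon/(am)\}$.

There is a permutation $\pi$ taking $T$ to near points and $S\setminus T$ to far points. The test function $h(\omega)=-\|\omega-\omega'\|$ gives $\|\xi^\pi\|_W\ge ms/2$. By (2.2),

$$K\varepsilon\ge\theta ms/2.$$

If $\theta<1$, this reads $K\ge s/(2a)=N^{1/d}/72$, contrary to the assumption. So $\theta=1$ and $K\varepsilon\ge s/5$. ∎

Thus approximate law invariance confines half of the points to a small region. It is then cheap to collect a large atom, which a permutation can place at the most remote point.

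**Lemma 7.** *If $K<N^{1/d}/72$, then $K^{1+\alpha}\ge r/20$.*

*Proof.* By Lemma 6, the set $S$ lies in a ball of radius $5K\varepsilon$ centered in $S$. Apply Lemma 5(ii) to this ball with $a:=15K^\alpha\varepsilon$. The number of covering balls is at most $K^{(1-\alpha)d}=K^\alpha$, so one of them has $P$-measure at least $K^{-\alpha}/2$.

Put $q:=K^{-\alpha}/15$. Then $q\ge1/(15K)\ge4/N$. Move mass $q-1/N$ to the center of that covering ball from its other points. The cost is at most $qa=\varepsilon$. We obtain $Q\in\mathfrak M_\varepsilon$ with an atom of mass $q$.

Choose $i$ with $\varepsilon_i=\bar\varepsilon$, and average $Q^\pi$ over all permutations that take this atom to $\omega_i$. The average is $P+t(\delta_i-P)$, where

$$t=\frac{q-1/N}{1-1/N}\ge\frac{3q}4=\frac{K^{-\alpha}}{20}.$$

By (2.2) and convexity it belongs to $\mathfrak M_{K\varepsilon}$. Hence $K\varepsilon\ge t\bar\varepsilon$, which is the claim. ∎

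Either $K\ge N^{1/d}/72$, or Lemma 7 gives $K\ge r^{1/(1+\alpha)}/20$. This proves Theorem 4(i).

**3.2. Extremal sets.** The two terms of (1.3) are attained by different sets and different divergences.

EXAMPLE 3.1 (Evenly spread points). Suppose that $\Theta=N^{1/d}$. Let $\Omega$ be the set in Lemma 5(iii), and let

$$\mathfrak M:=\{Q:\mathrm{TV}(Q,P)\le\varepsilon N^{1/d}\}.$$

This is a $\phi$-divergence ball with $\phi(x)=(x-1)^+$. By (2.3), $\mathfrak M_\varepsilon\subset\mathfrak M\subset\mathfrak M_{2\Theta\varepsilon}$ for every $\varepsilon$.

EXAMPLE 3.2 (One outlier). Suppose that $\Theta=r^{1/(1+\alpha)}<N^{1/d}$. Keep $N-1$ points of the preceding set and add a point $\omega_N$ of norm $R:=2\Theta^\alpha\ge2$. All distances are still at least $N^{-1/d}$. By (2.1),

$$R/4\le(1-1/N)(R-1)\le\bar\varepsilon\le R+1\le3R/2.$$

Since $R/r=2/\Theta$, the radius $\varepsilon=\bar\varepsilon/r$ satisfies

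$$\frac1{2\Theta}\le\varepsilon\le\frac3\Theta.\tag{3.1}$$

For every $i$ and $a>0$, the points other than $\omega_i$ within distance $a$ of $\omega_i$ have total $P$-measure at most $(3a)^d$. Indeed, there are none if $a<N^{-1/d}$, and otherwise Lemma 5(i) applies.

Let $Q\in\mathfrak M_\varepsilon$, suppose that $x:=Q_i-1/N>0$, and choose $a$ with $(3a)^d=x/2$. In any transport from $P$ to $Q$, mass at least $x/2$ reaches $\omega_i$ from a distance greater than $a$. Hence $\varepsilon\ge\frac13(x/2)^{1+1/d}$, and (3.1) gives $x\le2(3\varepsilon)^\alpha\le18\Theta^{-\alpha}$. That is,

$$\mathfrak M_\varepsilon\subset\mathfrak M:=\left\{Q:\ Q_i\le1/N+18\Theta^{-\alpha},\ i=1,\dots,N\right\}.$$

This is the uncertainty set of an Average Value-at-Risk. It is the $\phi$-divergence ball with $\phi=0$ on $[0,1+18N\Theta^{-\alpha}]$ and $\phi=\infty$ elsewhere.

Now let $Q\in\mathfrak M$. Since $1/N<\Theta^{-d}\le\Theta^{-\alpha}$, we have $|Q_N-1/N|\le18\Theta^{-\alpha}$. Extend a 1-Lipschitz function $h$ from $\Omega$ to $\mathbb R^d$ and subtract $h(0)$. Then $|h(\omega_i)|\le1$ for $i<N$ and $|h(\omega_N)|\le R$. Consequently

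$$\|Q-P\|_W\le2+18R\Theta^{-\alpha}=38\le76\,\Theta\varepsilon.$$

This completes the proof of Theorem 4. ∎

## 4. Random order of the points.

The permutations in section 3 were chosen adversarially. We now average over the order, which always produces a law invariant functional. In two settings we identify this functional up to constant factors.

Transport plans are measured from now on in units of $1/N$. For $p\ge1$, the premium of the Wasserstein ball of order $p$ and radius $\varepsilon$ is

$$\Delta_{p,\varepsilon}(Z)=\max\Big\{\frac1N\sum_{i\ne j}f_{ij}(Z_j-Z_i):\ f\ge0,\ \sum_{j\ne i}f_{ij}\le1\ \forall i,\ \sum_{i\ne j}f_{ij}D_{ij}^p\le N\varepsilon^p\Big\}.\tag{4.1}$$

In particular $\Delta_{1,\varepsilon}=\Delta_\varepsilon$.

**4.1. Independent samples.** Let $\omega_1,\dots,\omega_N$ be independent with common distribution $\nu$, and attach a fixed loss $Z_i$ to $\omega_i$. Since the sample is exchangeable, taking the expectation includes averaging over all orders. We assume the following for some $\sigma,s>0$.

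(A1) Every ball of radius $a>0$ has $\nu$-measure at most $(a/\sigma)^d$.

(A2) Some ball of radius $s$ has $\nu$-measure at least $1/2$.

Such constants exist whenever $\nu$ has a bounded density. Necessarily $s\ge\sigma/2$.

**Theorem 8.** *Suppose that* (A1) *and* (A2) *hold. Let $p\ge1$, $\phi(x):=|x-1|^{1+p/d}$ and $c:=(\varepsilon N^{1/d}/\sigma)^p$. If $c\ge1/N$, then for every $Z\in\mathbb R^N$,*

$$\frac1{160}\Big(\frac{\sigma}{6s}\Big)^p\,\Delta^\phi_c(Z)\ \le\ \mathbf E\,\Delta_{p,\varepsilon}(Z)\ \le\ 4\,\Delta^\phi_c(Z).\tag{4.2}$$

*Proof.* Put $\gamma:=p/d$ and $t_{ij}:=(D_{ij}N^{1/d}/\sigma)^p$. The budget constraint in (4.1) becomes $\sum f_{ij}t_{ij}\le Nc$, and (A1) gives

$$\Pr(t_{ij}\le t)\le t^{1/\gamma}/N,\qquad i\ne j.\tag{4.3}$$

Writing densities as $1+x_j$, we have

$$\Delta_c^\phi(Z)=\max\Big\{\frac1N\sum_jx_jZ_j:\ x_j\ge-1,\ \sum_jx_j=0,\ \sum_j|x_j|^{1+\gamma}\le Nc\Big\}.\tag{4.4}$$

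*Upper bound.* The point $x=0$ satisfies the Slater condition, so Lagrangian duality gives (cf. [13, section 3.2])

$$\Delta_c^\phi(Z)=\inf_{\lambda>0,\,\mu}\Big\{\lambda c+\frac1N\sum_j\psi_\lambda(Z_j-\mu)\Big\},\qquad\psi_\lambda(y):=\sup_{x\ge-1}\{xy-\lambda|x|^{1+\gamma}\}\ge0.\tag{4.5}$$

Fix $\lambda>0$ and $\mu$, and put $y_j:=Z_j-\mu$. For every feasible plan $f$,

$$\sum_{i\ne j} f_{ij}(Z_j-Z_i)\le4\lambda Nc+\sum_{i\ne j} f_{ij}(y_j-2\lambda t_{ij})+\sum_{i\ne j} f_{ij}(-y_i-2\lambda t_{ij}).$$

Use $f_{ij}\le1$ in the first sum on the right and $\sum_jf_{ij}\le1$ in the second. This gives

$$N\Delta_{p,\varepsilon}(Z)\le4\lambda Nc+\sum_jy_j^+n_j+\sum_jy_j^-\min\{1,n_j\},$$

where $n_j$ is the number of $i\ne j$ with $2\lambda t_{ij}\le|y_j|$. By (4.3), $\mathbf E\,n_j\le v_j:=(|y_j|/(2\lambda))^{1/\gamma}$.

Put $g_j:=v_j$ if $y_j\ge0$, and $g_j:=\min\{1,v_j\}$ otherwise. Then $\lambda g_j^\gamma\le|y_j|/2$. The choice $x=g_j\operatorname{sign}y_j$ is admissible in (4.5) and gives $\psi_\lambda(y_j)\ge g_j|y_j|/2$. Therefore

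$$\mathbf E\,\Delta_{p,\varepsilon}(Z)\le4\lambda c+\frac1N\sum_jg_j|y_j|\le4\Big(\lambda c+\frac1N\sum_j\psi_\lambda(y_j)\Big).$$

Taking the infimum proves the upper bound.

*Lower bound.* We convert an optimal solution $x$ of (4.4) into a random transport plan, in three steps.

*Step 1: splitting at the median.* Partition the indices into sets $H$ and $L$, each of size at least $\lfloor N/2\rfloor\ge N/3$, so that for some $m$ we have $Z_j\ge m$ on $H$ and $Z_j\le m$ on $L$. Now let $g_j:=x_j^+$ on $H$ and $g_j:=x_j^-$ on $L$. Since $\sum_jx_j=0$, we have $N\Delta_c^\phi(Z)\le\sum_jg_j|Z_j-m|$. Hence one of the two sets, call it $J$, satisfies

$$\sum_{j\in J}g_j|Z_j-m|\ge\frac N2\,\Delta_c^\phi(Z).\tag{4.6}$$

Let $I$ be the other set. We have $\sum_{j\in J}g_j\le N$, because $\sum x_j^+=\sum x_j^-\le N$. Moreover $\sum_{j\in J}g_j^{1+\gamma}\le Nc$, and $g_j\le1$ on $L$.

*Step 2: cells.* Let $j\in J$ with $g_j>0$. By Lemma 5(ii), the ball in (A2) can be partitioned into at most $N/g_j$ Borel sets of diameter at most $6s(g_j/N)^{1/d}$. By (A1), $\nu$ is nonatomic. So we can cut from each of these sets disjoint pieces of measure exactly $u_j:=g_j/(4N)$, until less than $u_j$ remains. Call the pieces *$j$-cells*. The remainders have total measure at most $1/4$, so the $j$-cells have total measure at least $1/4$.

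For $(i,j)\in I\times J$, let $X_{ij}=1$ if $\omega_i$ and $\omega_j$ lie in the same $j$-cell, and $X_{ij}=0$ otherwise. If $g_j=0$, set $X_{ij}=0$ and $u_j=0$. With $b:=(6s/\sigma)^p\ge3$, we have

$$\Pr(X_{ij}=1)\ge\frac{g_j}{16N},\qquad X_{ij}=1\ \Rightarrow\ t_{ij}\le bg_j^\gamma.\tag{4.7}$$

Any other pair $(k,l)\in I\times J$ contains an index outside $\{i,j\}$. Conditioning on all sample points except the one with that index shows that

$$\mathbf E[X_{kl}\mid\omega_i,\omega_j]\le u_l,\qquad(k,l)\ne(i,j).\tag{4.8}$$

*Step 3: the plan.* The *sender* of a pair is its member in $L$. Let $R_{ij}$ be the number of pairs $(k,l)$ with $X_{kl}=1$ that have the same sender as $(i,j)$, and let

$$C:=\frac b{Nc}\sum_{(k,l)\in I\times J}X_{kl}\,g_l^\gamma.$$

Whenever $X_{ij}=1$, move the amount $1/(R_{ij}+C)$ from the sender to the other member of the pair. Each point sends at most one unit. By (4.7) and the definition of $C$, the total cost is at most $Nc$. So the plan is feasible for every sample.

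By (4.8), $\mathbf E[R_{ij}\mid\omega_i,\omega_j]$ is at most $1+\sum_{l\in J}u_l$ if $J=H$, and at most $1+Nu_j$ if $J=L$. In both cases it is at most $5/4$. The assumption $Nc\ge1$ gives $g_j^\gamma\le\max\{1,g_j^{1+\gamma}\}\le Nc$, and so

$$\mathbf E[C\mid\omega_i,\omega_j]\le\frac b{Nc}\Big(g_j^\gamma+\sum_{l\in J}Nu_lg_l^\gamma\Big)\le\frac{5b}4.$$

Thus $\mathbf E[R_{ij}+C\mid\omega_i,\omega_j]\le5b/3$. Since $X_{ij}$ is determined by $\omega_i$ and $\omega_j$, Jensen's inequality and (4.7) show that the expected amount moved on the pair $(i,j)$ is at least $3g_j/(80bN)$. Each unit moved on this pair gains at least $|Z_j-m|$. Summing over the pairs, and using $|I|\ge N/3$ and (4.6), we obtain

$$N\,\mathbf E\,\Delta_{p,\varepsilon}(Z)\ge\frac1{80b}\sum_{j\in J}g_j|Z_j-m|\ge\frac N{160b}\,\Delta_c^\phi(Z).$$

This proves the lower bound. ∎

EXAMPLE 4.1. For the uniform distribution on a ball of the given norm we can take $s=\sigma$. For the standard normal distribution and the Euclidean norm, Markov's inequality allows $s=\sqrt{2d}$. A ball of radius $a$ has measure at most $a^d/(2^{d/2}\Gamma(1+d/2))\le a^d(e/d)^{d/2}$, so we can take $\sigma=\sqrt{d/e}$. In both cases the constants in (4.2) do not depend on the dimension.

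EXAMPLE 4.2 (Noisy losses). Let $N$ be even and $Z_i=h(\omega_i)+\eta_i$. Here $h$ is 1-Lipschitz, and $\eta$ is independent of the sample, with half of its entries equal to $1$ and half equal to $-1$. The premium is sublinear and $\Delta_{p,\varepsilon}(\pm h)\le\varepsilon$, so $|\Delta_{p,\varepsilon}(Z)-\Delta_{p,\varepsilon}(\eta)|\le\varepsilon$. From (4.4),

$$\Delta_c^\phi(\eta)=\min\big\{1,\ (\varepsilon N^{1/d}/\sigma)^{pd/(p+d)}\big\}.$$

By Theorem 8, the expected premium stays bounded away from zero along radii proportional to $N^{-1/d}$. For $p=1$ and $d>2$, this is the order of the radii used in [12] to obtain confidence sets.

REMARK 4.1. For fixed $d\ge2$ and $p=1$, the threshold $c\ge1/N$ has the right order. Take $Z=(1,0,\dots,0)$. Its Lipschitz constant is $1/\min_{j\ne1}D_{1j}$, so (4.3) gives

$$\mathbf E\,\Delta_\varepsilon(Z)\le c\int_0^\infty\min\{1,u^{-d}\}\,du\le2c.$$

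For $Nc\le1$, the vector with $x_1=(Nc/2)^{d/(d+1)}$ and $x_j=-x_1/(N-1)$, $j>1$, is feasible in (4.4). Hence $\mathbf E\,\Delta_\varepsilon(Z)/\Delta_c^\phi(Z)\le4(Nc/2)^{1/(d+1)}$, which tends to zero with $Nc$.

**4.2. Homogeneous sets.** Now let $p=1$, and let $\Omega$ be a fixed finite metric space. Call $\Omega$ *homogeneous* if every point has the same list $\ell_1\le\dots\le\ell_{N-1}$ of distances to the other points. Vertex sets of regular polygons and of cubes in Euclidean space are homogeneous, as is any orbit of a finite group of isometries. Define

$$\phi(x):=\sum_{k=1}^{N-1}\ell_k\min\{1,(x-k)^+\},\qquad0\le x\le N,\tag{4.9}$$

and $\phi(x):=\infty$ for $x>N$. This function is convex. It is the least cost of collecting $x$ units at one point.

We use the following consequence of the negative association of permutation distributions, due to Joag-Dev and Proschan [7]. If $(k_1,\dots,k_n)$ is a uniformly random permutation of $1,\dots,n$, and $F_1,\dots,F_n$ are nonnegative and nondecreasing, then

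$$\mathbf E\prod_lF_l(k_l)\le\prod_l\mathbf E\,F_l(k_l).\tag{4.10}$$

**Theorem 9.** *Let $\Omega$ be homogeneous, let $\phi$ be given by* (4.9), *and let $\pi$ be a uniformly random permutation. For every $\varepsilon>0$ the following hold.*

(i) *For all $Z$ and every realization of $\pi$, $\rho_\varepsilon(Z^\pi)\le\rho^\phi_\varepsilon(Z)$.*

(ii) *For all $Z$, $\Delta^\phi_\varepsilon(Z)\le\big(1+\frac e{e-1}\big)\,\mathbf E\,\Delta_\varepsilon(Z^\pi)$.*

(iii) *For all $Z\ge0$, $\mathbf E\,\rho_\varepsilon(Z^\pi)\ge(1-1/e)\,\rho^\phi_\varepsilon(Z)$.*

*No constant larger than $1-1/e$ is valid in* (iii) *for all homogeneous metric spaces.*

*Proof.* In a transport from $P$ to a measure with density $\zeta$, the point $\omega_j$ receives at least $\zeta_j-1$ units from the other points, and at most one unit from each. This costs at least $\phi(\zeta_j)$. So $\mathfrak M_\varepsilon$ lies in the $\phi$-divergence ball of radius $\varepsilon$, which is law invariant. This proves (i).

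For each positive distance, the 0–1 matrix of pairs at that distance is symmetric with constant row sums. By König's theorem [9] it is a sum of permutation matrices. Hence there are permutations $\tau_1,\dots,\tau_{N-1}$ such that $D_{j,\tau_k(j)}=\ell_k$, and such that for $i\ne j$ there is exactly one $k$ with $\tau_k(j)=i$.

Let $Q$, with density $\zeta=1+x$, attain $\rho^\phi_\varepsilon(Z)$, and put $w_l(k):=\min\{1,(\zeta_l-k)^+\}$. Think of $l$ as a label that carries the loss $Z_l$ and is placed at the point $\pi(l)$. For each $k$, label $l$ requests $w_l(k)$ units from the point $\tau_k(\pi(l))$. Label $i$ grants the requests made to its point by labels with $Z_l>Z_i$, in decreasing order of $Z_l$, until its original unit is used up. The cost is at most $\sum_l\phi(\zeta_l)\le N\varepsilon$, so this plan is feasible. Let $Q'$ be the resulting distribution of mass over the labels.

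Fix a level $u$, and put

$$U:=\{l:Z_l>u\},\qquad a(u):=\frac1N\sum_{l\in U}x_l^+\le1.$$

No mass leaves $U$. Fix $i\notin U$, and for $l\ne i$ define $k_l$ by $\tau_{k_l}(\pi(l))=\pi(i)$. These numbers form a uniformly random permutation of $1,\dots,N-1$. The amount that $i$ sends to $U$ is

$$\min\Big\{1,\sum_{l\in U}w_l(k_l)\Big\}\ge1-\prod_{l\in U}\big(1-w_l(k_l)\big).$$

Each $w_l$ is nonincreasing, and $\mathbf E\,w_l(k_l)=x_l^+/(N-1)$. By (4.10), the expected amount is at least $1-e^{-a(u)}$. Therefore

$$\mathbf E\,Q'(U)\ge P(U)+\big(1-P(U)\big)\big(1-e^{-a(u)}\big).\tag{4.11}$$

The right hand side is at least $1-e^{-P(U)-a(u)}\ge1-e^{-Q(U)}\ge(1-1/e)Q(U)$. Integration over $u\ge0$ proves (iii).

To prove (ii), subtract $P(U)$ in (4.11), use $1-e^{-a}\ge(1-1/e)a$ for $a\in[0,1]$, and integrate over all $u$. This gives

$$\frac e{e-1}\,\mathbf E\,\Delta_\varepsilon(Z^\pi)\ge\frac1{N^2}\sum_{i,l}x_l^+(Z_l-Z_i)^+\ge\frac1N\sum_lx_l^+\big(Z_l-\mathbb E_P[Z]\big).\tag{4.12}$$

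Consider a second plan, in which label $l$ sends $x_l^-$ units to the point $\tau_1(\pi(l))$ if the loss there is larger. It is feasible, since its cost is at most $\ell_1\sum x_l^-=\ell_1\sum x_l^+\le\sum\phi(\zeta_l)$. The label at that point is uniformly distributed over the labels other than $l$. Hence

$$\mathbf E\,\Delta_\varepsilon(Z^\pi)\ge\frac1{N^2}\sum_{i,l}x_l^-(Z_i-Z_l)^+\ge\frac1N\sum_lx_l^-\big(\mathbb E_P[Z]-Z_l\big).\tag{4.13}$$

The right hand sides of (4.12) and (4.13) add up to $\Delta_\varepsilon^\phi(Z)$, which proves (ii).

For optimality, take $k$ groups of $k$ points, with distance $1$ within a group and distance $k$ between groups. Let $\varepsilon=1$, and let $Z$ equal $1$ at $k$ points and $0$ elsewhere. The density $kZ$ has divergence $(k-1)/k$, so $\rho_\varepsilon^\phi(Z)=1$. Mass at most $1/k$ can cross between groups. Thus $\rho_\varepsilon(Z^\pi)$ is at most $1/k$ plus the fraction of groups on which $Z^\pi$ is not identically zero. It follows that

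$$\mathbf E\,\rho_\varepsilon(Z^\pi)\le\frac1k+1-\prod_{j=0}^{k-1}\Big(1-\frac k{k^2-j}\Big),$$

and the right hand side tends to $1-1/e$ as $k\to\infty$. ∎

## REFERENCES

[1] S. AGRAWAL, Y. DING, A. SABERI, AND Y. YE, *Price of correlations in stochastic optimization*, Operations Research, 60 (2012), pp. 150–162.

[2] C. CHEKURI, J. VONDRÁK, AND R. ZENKLUSEN, *Submodular function maximization via the multilinear relaxation and contention resolution schemes*, SIAM Journal on Computing, 43 (2014), pp. 1831–1879.

[3] R. GAO, X. CHEN, AND A. J. KLEYWEGT, *Wasserstein distributionally robust optimization and variation regularization*, Operations Research, 72 (2024), pp. 1177–1191.

[4] A. L. GIBBS AND F. E. SU, *On choosing and bounding probability metrics*, International Statistical Review, 70 (2002), pp. 419–435.

[5] Y. GORDON, A. LITVAK, C. SCHÜTT, AND E. WERNER, *Orlicz norms of sequences of random variables*, Annals of Probability, 30 (2002), pp. 1833–1853.

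[6] S. GRAF AND H. LUSCHGY, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Mathematics 1730, Springer, Berlin, 2000.

[7] K. JOAG-DEV AND F. PROSCHAN, *Negative association of random variables with applications*, Annals of Statistics, 11 (1983), pp. 286–295.

[8] L. V. KANTOROVICH AND G. S. RUBINSTEIN, *On a space of completely additive functions*, Vestnik Leningrad. Univ., 13 (1958), pp. 52–59.

[9] D. KÖNIG, *Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre*, Mathematische Annalen, 77 (1916), pp. 453–465.

[10] D. KUHN, S. SHAFIEE, AND W. WIESEMANN, *Distributionally robust optimization*, arXiv:2411.02549, (2024).

[11] S. KWAPIEŃ AND C. SCHÜTT, *Some combinatorial and probabilistic inequalities and their application to Banach space theory*, Studia Mathematica, 82 (1985), pp. 91–106.

[12] P. MOHAJERIN ESFAHANI AND D. KUHN, *Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations*, Mathematical Programming, 171 (2018), pp. 115–166.

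[13] A. SHAPIRO, *Distributionally robust stochastic programming*, SIAM Journal on Optimization, 27 (2017), pp. 2258–2275.

[14] B. K. SRIPERUMBUDUR, K. FUKUMIZU, A. GRETTON, B. SCHÖLKOPF, AND G. R. G. LANCKRIET, *On integral probability metrics, $\phi$-divergences and binary classification*, arXiv:0901.2698, (2009).
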